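# The Cost of Sampling in Switching Stabilization of Projectively Controllable Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the optimal decay rate of a continuous-time switched linear system is lost when switching is allowed only at multiples of a period $h$. For every system that is controllable on projective space, the loss is shown to be $O(h/\log(1/h))$. This order is sharp: it is attained whenever such a system has a dominant mode. If, moreover, no other mode preserves the optimal eigenline, every sample-and-hold law that must tolerate arbitrary sampling intervals up to $h$ loses at least a constant times $h$. Controllability cannot be dropped, since a three-mode system in dimension six has a loss of order $1/\log(1/h)$. The upper bound rests on a new chattering lemma, proved by a noncommutative version of Hilbert's solution of Waring's problem.

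## I. Introduction

This paper is concerned with the sampling period needed to stabilize a switched linear system (SLS) by switching. Lu and Zhang [1] compare several notions of switching stabilizability. One of their conclusions is that a system stabilizable by measurable signals is also stabilizable on every sufficiently fine uniform grid, and by sample-and-hold (S-H) feedback. Related results appear in [2], [3]. Let $\lambda$ be the best exponential rate achievable with measurable signals, and $\lambda_h$ the best rate on the grid of period $h$. Applied to scalar shifts of the modes, this conclusion says that $\lambda_h\to\lambda$. We ask how fast.

Existing error estimates concern other settings. For the worst-case exponent, the discretization error is $O(h)$, and it is $O(h^2)$ under a dwell-time constraint [4]. For the best exponent, $O(h)$ estimates are known for positive systems with irreducible modes [5], [6]. We know of no earlier estimate of $\lambda_h-\lambda$ for a general class of systems without an invariant cone.

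The difficulty is that a direction of fastest decay is typically repelling. Rounding an optimal signal to the grid causes an error of order $h$, which can grow to order one in time proportional to $\log(1/h)$. Steering back after each such interval suggests a loss of order $1/\log(1/h)$.

The main contribution is that, under controllability, the true loss is of smaller order even than $h$. We prove the following statements as $h\to0$.

1. If the system is controllable on projective space, then $\lambda_h-\lambda=O(h/\log(1/h))$ (Theorem 1). Nothing is assumed about the optimal signals, and no genericity is required.
2. If in addition one mode is dominant (Definition 5), there is a lower bound of the same order (Theorem 2).
3. If moreover no other mode preserves the optimal eigenline, S-H feedback under arbitrary schedules of diameter at most $h$ loses at least $ch$ (Theorem 3).
4. There is a system, not projectively controllable, for which $\lambda_h-\lambda$ has order $1/\log(1/h)$ (Theorem 4).

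The hypotheses of the first three statements hold together on a nonempty open set of systems, for every dimension $n\ge2$ and every number of modes $M\ge3$. On this set, coming within $\epsilon$ of the optimal rate allows uniform periods up to order $\epsilon\log(1/\epsilon)$, but irregular periods only of size $O(\epsilon)$. The two sampled notions of [1] therefore differ quantitatively. For the system in the fourth statement, the threshold on the period is $e^{-\Theta(1/\epsilon)}$.

The main tool is a chattering lemma of a different kind from the one in [1]. It inserts a *bounded* number of steps of other modes into a run of one mode, at a cost of $O(h)$. The positions of the inserted steps are chosen to reduce a small tracking error by a *power* of $h$, in all directions at once. The next correction is then needed only after a time of order $\log(1/h)$.

Several ingredients come from earlier work. Pairs of positive words that differ by a commutator go back to Mal'cev [7]. We cancel their unwanted terms by adapting Hilbert's identity for Waring's problem [8], [9]. Nilpotent versions of that problem are studied in [10], [11]. The refinement through successive scales in Lemma 9 is in the spirit of the Solovay–Kitaev algorithm [12]. The volume count in Theorem 2 is that of Dettmann, Jungers and Mason [13], applied to matrices near the identity.

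Section II defines the rates. Section III proves the chattering lemma, and Section IV derives the upper bound. Section V contains the lower bounds.

**Notations:** $\|\cdot\|$ is a Euclidean norm or its induced matrix norm, and $[X,Y]=XY-YX$. For $y\ne0$, let $B(y,\rho)=\{x:\|x-y\|\le\rho\|y\|\}$. A matrix is *conformal* if it is a nonzero multiple of an orthogonal matrix. Positive constants $c,C$, and constants in $O(\cdot)$, depend only on the system and may change between occurrences.

## II. Stabilization Rate Definitions

Consider the SLS
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\{1,\dots,M\},\qquad x(t)\in\mathbb R^n,\quad n\ge2. \tag{1}$$
Write $x(t;z,\sigma)$ for the solution starting at $z$, and put $\Lambda=\max_i\|A_i\|$.

**Definition 1 (Stabilization Rates).** Let
$$\lambda=\sup_{z\ne0}\ \inf_\sigma\ \limsup_{t\to\infty}\frac1t\log\|x(t;z,\sigma)\|,$$
where $\sigma$ ranges over measurable signals. Define $\lambda_h$ by the same formula, with $\sigma$ constant on each interval $[kh,(k+1)h)$.

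The signal may depend on the initial state. The system is switching stabilizable exactly when $\lambda<0$, and $e^{h\lambda_h}$ is the stabilizability radius of $\{e^{hA_i}\}$ [3].

For the second sampled notion, take a law $\nu:\mathbb R^n\to\{1,\dots,M\}$ and a schedule $\pi$ of times $0=t_0<t_1<\cdots$ tending to infinity. Its diameter is $d(\pi)=\sup_k(t_{k+1}-t_k)$. The S-H solution $x_\pi(t;z,\nu)$ uses mode $\nu(x(t_k))$ on $[t_k,t_{k+1})$.

**Definition 2 (Sample-and-Hold Rate).** Let
$$\lambda_h^{\rm SH}=\inf_\nu\ \sup_{z\ne0}\ \sup_{d(\pi)\le h}\ \limsup_{t\to\infty}\frac1t\log\|x_\pi(t;z,\nu)\|.$$

Clearly $\lambda\le\lambda_h\le\lambda_h^{\rm SH}$. Subtracting $\mu I$ from all modes subtracts $\mu$ from all three rates.

**Definition 3 (Projective Controllability).** System (1) is *projectively controllable* if, for all nonzero $z,y$, some signal with finitely many switches steers $z$ to the line $\mathbb Ry$ in finite time.

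The following example shows where the logarithm comes from.

**Example 1.** Let $A_1=\operatorname{diag}(-1,1)$, and let $A_2$ generate clockwise rotation at unit speed. Then $\lambda=-1$. Let $\theta\in[0,\pi)$ be the polar angle modulo $\pi$. At each grid time, use mode 2 if $\theta>h$ and mode 1 otherwise.

A step of mode 1 multiplies $\tan\theta$ by $e^{2h}$, so it multiplies $\theta$ by at most $e^{2h}$. After a transient, $\theta\le he^{2h}$, and each rotation step leaves $\theta\le h(e^{2h}-1)$. That step is followed by at least $(\frac12-o(1))\log(1/h)$ units of time in mode 1, where the growth rate is $-1+O(h^2)$. Hence
$$\lambda_h\le-1+(2+o(1))\frac{h}{\log(1/h)}. \tag{2}$$

In general, optimal signals may chatter, and corrections may require Lie brackets of high order. To treat this, we call $a_i=e^{hA_i}$ a *letter* and a finite product of letters a *word*. Inverses of letters are not allowed. A word with $k$ letters has *duration* $kh$. A word $V$ of duration $t$ satisfies
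$$V\,B(y,\rho)\subset B(Vy,e^{2\Lambda t}\rho). \tag{3}$$

## III. A Sparse Chattering Lemma

### A. Reduced Systems and Spanning Brackets

We use the following consequence of the classification of transitive linear groups.

**Lemma 1 ([14], [15, Theorem 6.17]).** *Let $\mathfrak g$ be a Lie algebra of real $n\times n$ matrices that contains $I$ and whose connected group is transitive on $\mathbb R^n\setminus\{0\}$. Then one of the following holds.*

*(a) For some inner product, every element of $\mathfrak g$ is the sum of a scalar matrix and a skew-symmetric matrix.*

*(b) $\mathfrak g=\mathfrak s\oplus\mathfrak c$ is a direct sum of ideals, where $\mathfrak s$ is simple and $\mathfrak sz=\mathbb R^n$ for every $z\ne0$.*

In the proof of Theorem 1, this will reduce the problem to the following class.

**Definition 4 (Reduced System).** System (1) is *reduced* if:

- $A_i=S_i+c_iI$, where the $S_i$ are nonzero and generate a simple Lie algebra $\mathfrak s$ with $\mathfrak sz=\mathbb R^n$ for all $z\neq0$;
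- there is a group $\mathcal G$ of conformal matrices, containing the nonzero scalars and commuting with all $A_i$, such that every $z\ne0$ can be steered into every set $\mathcal Gy$, $y\ne0$, with finitely many switches.

From here through Lemma 9, the system is assumed to be reduced. Put $d=\dim\mathfrak s$ and $r=4d^2+2$.

For a mode $p$, a *$p$-bracket of length $k\geq2$* is an expression
$$X=[\cdots[[A_p,A_{i_2}],A_{i_3}],\dots,A_{i_k}]\in\mathfrak s. \tag{4}$$
Its *weight* is the number of indices $j\ge3$ with $i_j=p$.

**Lemma 2.** *For each $p$, the space $\mathfrak s$ has a basis of $p$-brackets with lengths in $[r,r+d]$ and weights at least $4d$.*

*Proof.* Let $0\ne X\in\mathfrak s$. Consider the span of $X$ and its iterated brackets with at most $j$ of the $A_i$. This span grows strictly with $j$ until it is an ideal. By simplicity, it equals $\mathfrak s$ when $j=d-1$.

Since $\mathfrak s$ has trivial center, its elements commuting with $A_p$ form a proper subspace. Hence a nonzero $p$-bracket can be extended, by at most $d$ indices, to a nonzero $p$-bracket of larger weight.

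Start from some $[A_p,A_i]\ne0$ and do this $4d$ times. The result has length at most $r$ and weight at least $4d$. Triviality of the center lets us extend it, one index at a time, to a nonzero bracket of length exactly $r$. Its extensions by at most $d-1$ indices span $\mathfrak s$. ∎

### B. A Noncommutative Hilbert Identity

Moving an inserted letter changes a word at low orders in $h$, which would hide the high-order bracket we want to produce. The next lemma cancels these changes without using inverses. Call a function of $\xi\in\mathbb R^5$ *radial* if it depends only on $\|\xi\|$.

**Lemma 3.** *For each $k$ there are unit vectors $v_1,\dots,v_J\in\mathbb Q^5$, with $v_1=(1,0,0,0,0)$, having the following property. Let $F(t)=I+\sum_{j\ge1}F_j(t)\varepsilon^j$ be any formal series in which $F_j$ is a matrix polynomial of degree at most $j$. Then the coefficients of $\varepsilon^0,\dots,\varepsilon^k$ in*
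$$F(v_1\cdot\xi)F(v_2\cdot\xi)\cdots F(v_J\cdot\xi)$$
*are radial.*

*Proof.* For $g\in SO(5)$, let $R_g$ be the operator $f\mapsto f\circ g$ on polynomials of degree at most $k$. Let $\bar R$ be its Haar average. Spherical means of monomials are rational, so $\bar R$ is rational in the monomial basis.

Let $E$ be the span of the operators $R_g-\bar R$. These operators have mean zero, so no nonzero linear functional on $E$ is nonnegative on all of them. Rational matrices are dense in $SO(5)$ by the Cayley transform, so the same is true with $g$ restricted to rational matrices. By separation, $0$ is a convex combination of finitely many $R_g-\bar R$ with $g$ rational.

The weights solve a rational system of linear equations and inequalities, and can therefore be taken rational. Clearing denominators gives rational rotations $g_1,\dots,g_m$, possibly repeated, such that
$$\sum_{i=1}^m f(g_i\xi)\ \text{ is radial whenever }\deg f\le k. \tag{5}$$
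Replacing $g_i$ by $g_ig_1^{-1}$, we may assume $g_1=I$.

Define
$$G^{(0)}(\xi)=F(\xi_1),\qquad G^{(j)}(\xi)=G^{(j-1)}(g_1\xi)\cdots G^{(j-1)}(g_m\xi).$$
In each of these series, the coefficient of $\varepsilon^l$ has degree at most $l$.

Suppose $j\le k$ and the coefficients of $G^{(j-1)}$ of order less than $j$ are radial. Then so are those of $G^{(j)}$. The coefficient of order $j$ in $G^{(j)}$ is a sum of the form (5) plus products of radial coefficients, so it is radial too. By induction, $G^{(k)}$ is the required product. Its vectors $v_i$ are the first rows of products of the $g_i$. ∎

### C. Chattering with a Bounded Number of Insertions

**Lemma 4 (Sparse Chattering).** *There is a constant $K$ with the following property. For each mode $p$ and all small $h$, there are an integer $\ell\le Kh^{-1/4}$, a set of words $\mathcal W$, and a word $W_0\in\mathcal W$ such that:*

*(i) each word in $\mathcal W$ consists of $\ell$ letters $a_p$ and at most $K$ other letters;*

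*(ii) for each $Y\in\mathfrak s$ with $\|Y\|\le ch^{r-1/4}$, some $W\in\mathcal W$ satisfies*
$$W_0^{-1}W=I+Y+O(h^r).$$

*Proof.* Put $a=a_p$, $L=\lfloor h^{-1/4}\rfloor$ and $\eta=Lh\le h^{3/4}$. Every word below has $O(L)$ letters and thus equals $I+O(\eta)$.

Fix a member $X$ of the basis in Lemma 2, written as in (4). Set $m_j=L$ for exactly $4(k-r)$ of the indices $j\ge3$ with $i_j=p$, and $m_j=1$ for all other $j\geq 3$. The weight of $X$ is large enough for this. Then
$$h^k\prod_{j=3}^km_j=h^r(L^4h)^{k-r}=h^r\big(1+O(h^{1/4})\big). \tag{6}$$

*Step 1: two words that differ by a multiple of $X$.* For an integer $|t|\le L$, let
$$P_2=a^{L+t}a_{i_2}a^{L-t},\qquad Q_2=a^La_{i_2}a^L.$$
Expanding $a^t(a_{i_2}-I)a^{-t}$ gives
$$P_2-Q_2=th^2\big([A_p,A_{i_2}]+O(\eta)\big).$$

For $j=3,\dots,k$, write $P=P_{j-1}$, $Q=Q_{j-1}$, $\Delta=P-Q$ and $Z=a_{i_j}^{m_j}$, and define
$$P_j=PZQQP,\qquad Q_j=QZPPQ.$$
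We have
$$P_j-Q_j=(PZQ-QZP)QP+QZP(QP-PQ),$$
where
$$PZQ-QZP=[\Delta,(Z-I)+(Q-I)]+O(\eta^2\|\Delta\|),\qquad QP-PQ=-[\Delta,Q-I].$$
Both expressions are $O(\eta\|\Delta\|)$, so the factors $QP$ and $QZP$ change them only by $O(\eta^2\|\Delta\|)$. Also $Z-I=m_jhA_{i_j}+O(\eta^2)$ and $\eta^2\le h^{3/2}$. Therefore
$$P_j-Q_j=m_jh\big([\Delta,A_{i_j}]+O(h^{1/2}\|\Delta\|)\big).$$

Denote the final words by $P(t)$ and $Q(t)$. By (6), uniformly for $|t|\le L$,
$$P(t)-Q(t)=th^r\big(X+O(h^{1/4})\big)=th^rX+O(h^r). \tag{7}$$
The two words have the same number of letters of each kind. These numbers do not depend on $t$, and only boundedly many letters differ from $a_p$.

*Step 2: removing the dependence of $Q(t)$ on $t$.* Expand $Q(t)$ in powers of $h$, treating $L$ and the $m_j$ as fixed parameters. The coefficient of $h^j$ is a polynomial of degree at most $j$ in $t$. Take $v_1,\dots,v_J$ from Lemma 3 for order $2r$, and let $D$ be a common denominator of their entries. Neither $J$ nor $D$ depends on $h$.

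Put $L_0=\lfloor L/D\rfloor$. For each integer $|s|\le L_0$, Lagrange's theorem writes $L_0^2-s^2$ as a sum of four squares. This gives $\xi\in D\mathbb Z^5$ with $\xi_1=Ds$ and $\|\xi\|=DL_0$. The numbers $t_i=v_i\cdot\xi$ are integers with $|t_i|\le L$, and $t_1=Ds$.

By Lemma 3, the expansion of $Q(t_1)\cdots Q(t_J)$ through order $2r$ is a matrix $G=I+O(\eta)$ independent of $s$. This word is a product of exponentials whose exponents have total norm $O(\eta)$. Its remainder is therefore $O(\eta^{2r+1})=O(h^r)$. By (7) and $L\eta\le1$,
$$W_X(s):=P(t_1)Q(t_2)\cdots Q(t_J)=G+Dsh^rX+O(h^r).$$

*Step 3: all directions.* For the basis $X_1,\dots,X_d$, let $\mathcal W$ consist of the words
$$W=W_{X_1}(s_1)\cdots W_{X_d}(s_d),\qquad |s_j|\le L_0.$$
Let $W_0$ be the word with all $s_j=0$. Property (i) holds by construction. Since $L\eta\le1$ and $L^2h^r\le1$, multiplying out gives
$$W_0^{-1}W=I+Dh^r\sum_js_jX_j+O(h^r).$$
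Rounding the coordinates of $Y/(Dh^r)$ to integers proves (ii). ∎

The factor $h^{1/4}$ between the accuracy and the range in (ii) yields the following correction step.

**Lemma 5.** *There are $c_1,C_1>0$ such that, in the setting of Lemma 4, for every $y\ne0$ and $x\in B(y,c_1h^{r-1/4})$, some $W\in\mathcal W$ satisfies $W_0^{-1}Wx\in B(y,C_1h^r)$.*

*Proof.* Normalize $\|y\|=1$ and write $x=y+v$. The map $Y\mapsto Yy$ from $\mathfrak s$ to $\mathbb R^n$ is onto. By compactness of the sphere, we can choose $Y\in\mathfrak s$ with $Yy=-v$ and $\|Y\|\le C\|v\|$. For small $c_1$, Lemma 4 gives
$$W_0^{-1}Wx=y+Yv+O(h^r)=y+O(h^r).\qquad ∎$$

## IV. Upper Bound on the Sampling Loss

We construct a nearly optimal sampled trajectory backward in time and then use Lemma 5 to follow it forward.

### A. Nearly Optimal Words

A reduced system has no common invariant subspace other than $0$ and $\mathbb R^n$. Barabanov's theorem therefore applies to its time reversal.

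**Lemma 6 ([16]).** *There are $\mu\in\mathbb R$ and a norm $|\cdot|_*$ such that all solutions of*
$$\dot y=-\sum_i\alpha_i(t)A_iy,\qquad \alpha_i\ge0\ \text{measurable},\qquad \sum_i\alpha_i=1, \tag{8}$$
*satisfy $|y(t)|_*\le e^{-\mu t}|y(0)|_*$. From each initial state, some solution gives equality for all $t\geq0$.*

In particular, $e^{-\mu t}|x(t)|_*$ is nondecreasing along (1). In Lemmas 7–9 we shift the modes so that $\mu=0$.

**Lemma 7.** *For small $h$ and each $y\neq0$, there is a word $U$ of duration $h^{2/3}+O(h)$ such that*
$$|U^{-1}y|_*\ge(1-Ch^2)|y|_*.$$
*The word contains a run of at least $h^{-1/3}/(2M)$ equal letters.*

*Proof.* Put $\tau=h^{2/3}$. Let $\alpha$ give equality in Lemma 6 from $y$, and let $\Psi$ be the transition matrix of (8) at time $\tau$. With $\theta_i=\int_0^\tau\alpha_i$,
$$\Psi=I-\sum_i\theta_iA_i+\sum_{i,j}\theta_{ij}A_iA_j+O(\tau^3),\qquad \theta_{ij}=\iint_{0<s<t<\tau}\alpha_i(t)\alpha_j(s)\,ds\,dt.$$

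For the modes with $\theta_i>0$, draw independent random times $T_i$ with densities $\alpha_i/\theta_i$. Multiply the matrices $e^{-\theta_iA_i}$ in the order of these times, with later times on the left. We have $\theta_{ii}=\theta_i^2/2$, and $\theta_{ij}=\theta_i\theta_j\Pr(T_i>T_j)$ for $i\ne j$. The expected product is therefore $\Psi+O(\tau^3)$.

Independently, round each $\theta_i/h$ up or down to a random integer $m_i$ with mean $\theta_i/h$. Then $\mathbb E\,e^{-m_ihA_i}=e^{-\theta_iA_i}+O(h^2)$. The rounded product is the inverse of a random word $U$, and $\mathbb E\,U^{-1}=\Psi+O(h^2)$. By convexity,
$$\mathbb E\,|U^{-1}y|_*\ge|\mathbb E\,U^{-1}y|_*\ge(1-Ch^2)|y|_*.$$
Some outcome satisfies the claimed inequality. Every outcome has at most $M$ runs and duration within $Mh$ of $\tau$. ∎

### B. Tracking a Nearly Optimal Trajectory

Put
$$\rho(h)=h^{r-1/5},\qquad T_h=\frac{\log(1/h)}{12\Lambda}.$$

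**Lemma 8.** *For small $h$ and each $y\ne0$, there is $y'$ with $|y'|_*\ge e^{-Ch}|y|_*$ such that every point of $B(y',\rho(h))$ is mapped into $B(y,\rho(h))$ by some word with duration in $[T_h,T_h+1]$.*

*Proof.* Set $y_0=y$. Use Lemma 7 to define $y_j=U_j^{-1}y_{j-1}$, stopping when the duration of $U_1\cdots U_m$ first reaches $T_h$. Since $m=O(h^{-2/3}\log(1/h))$, we have $|y_m|_*\ge(1-h)|y|_*$ for small $h$.

The long run in $U_m$ allows us to write $U_m=U'a_p^\ell U''$ for some $p$, with $\ell$ as in Lemma 4. Put
$$R=U_1\cdots U_{m-1}U',\qquad y'=(RW_0U'')^{-1}y=(U'W_0U'')^{-1}y_{m-1}.$$
The word $U'W_0U''$ is $U_m$ with at most $K$ letters inserted. Its inverse is thus $U_m^{-1}+O(h)$, which gives $|y'|_*\ge e^{-Ch}|y|_*$.

Let $x\in B(y',\rho(h))$. By (3), $U''x\in B(U''y',2\rho(h))$. Since $2\rho(h)\le c_1h^{r-1/4}$ for small $h$, Lemma 5 gives $W\in\mathcal W$ with
$$W_0^{-1}WU''x\in B(U''y',C_1h^r).$$
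Apply $RW_0$, whose duration is at most $T_h+1$. By (3),
$$RWU''x\in B\big(y,C_1e^{2\Lambda}h^{r-1/6}\big)\subset B(y,\rho(h)).$$
The word $RWU''$ has the required duration. ∎

These balls are much smaller than the error caused by rounding a switching time. We enter them by applying Lemma 5 on successively finer grids.

**Lemma 9.** *There is $T_*$ such that, for all small $h$ and all nonzero $z,y$, some word of duration at most $T_*$ maps $z$ into $\mathcal G\,B(y,\rho(h))$.*

*Proof.* Fix a mode $p$. Choose $h_1$ so small that, for every step $s\le h_1$, Lemma 5 applies and
$$\rho(2s)\le c_1s^{r-1/4},\qquad 2C_1s^r\le\rho(s).$$
We may also assume that the factor in (3) is at most $2$ for the word $W_0$ at step $s$. Then, for any $w\ne0$, each point of $B(W_0^{-1}w,\rho(2s))$ can be steered into $B(w,\rho(s))$ in time $O(s^{3/4})$, using step $s$.

Apply this with $s=h,2h,\dots,2^jh$, where $2^jh\le h_1<2^{j+1}h$. All the resulting words are also words for step $h$, and their durations are bounded by a geometric series. We obtain $y''\ne0$ such that each point of $B(y'',\rho(h_1))$ can be steered into $B(y,\rho(h))$ in bounded time. Since $\mathcal G$ commutes with the letters, it remains to reach $\mathcal G\,B(y'',\rho(h_1))$.

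We may take $z$ and $y''$ to be unit vectors. For any pair of unit vectors $z_0,y_0$, Definition 4 gives a signal with transition matrix $\Phi$ and some $\Gamma\in\mathcal G$ with $\Gamma^{-1}\Phi z_0=y_0$. The inequality $\|\Gamma^{-1}\Phi z-y''\|<\rho(h_1)$ holds for $(z,y'')$ in a neighborhood of $(z_0,y_0)$. On a smaller neighborhood, it persists when the signal is rounded to any sufficiently fine grid. Finitely many such neighborhoods cover the product of the unit spheres. ∎

We can now prove the main result.

**Theorem 1.** *If system (1) is projectively controllable, there are $C,h_*>0$ such that*
$$0\le\lambda_h-\lambda\le C\,\frac{h}{\log(1/h)}\qquad\text{for all }0<h<h_*.$$

*Proof.* First take a reduced system with $\mu=0$. Fix a small $h$, an integer $k\geq1$ and $y^0\ne0$. Apply Lemma 8 repeatedly to obtain $y^1,\dots,y^k$, so that $|y^0|_*\le e^{Chk}|y^k|_*$.

From any nonzero state, Lemma 9 leads into $\Gamma B(y^k,\rho(h))$ for some $\Gamma\in\mathcal G$. The words of Lemma 8 then lead into $\Gamma B(y^0,\rho(h))$. Since $\Gamma$ is conformal, the whole operation multiplies the Euclidean norm by at most $C_2e^{Chk}$, where $C_2\ge1$ is independent of $k$. Its duration lies between $kT_h$ and $T_*+k(T_h+1)$. Repeating it gives
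$$\lambda_h\le\frac{\log C_2+Chk}{kT_h}.$$
Let $k\to\infty$ and undo the shift. Every reduced system thus satisfies
$$\lambda_h\le\mu+C\frac h{\log(1/h)}. \tag{9}$$

Now let (1) be projectively controllable, and let $\mathfrak g$ be generated by $I,A_1,\dots,A_M$. Its connected group is transitive on lines. Its orbits on the connected space of rays are then open, so it is transitive on rays. It contains the positive scalars, so Lemma 1 applies. In case (a), both $\lambda$ and $\lambda_h$ equal the smallest scalar part of a mode.

In case (b), write $A_i=S_i+N_i$ with $S_i\in\mathfrak s$ and $N_i\in\mathfrak c$. The $S_i$ generate $\mathfrak s$. By Schur's lemma, the matrices commuting with $\mathfrak s$ form an algebra isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. Average an inner product over its elements of modulus one. Its nonzero elements then form a group $\mathcal G$ of conformal matrices, and each $N_i$ is a scalar matrix $c_iI$ plus a skew-symmetric matrix.

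Since $\mathfrak s$ and $\mathfrak c$ commute, replacing $A_i$ by $S_i+c_iI$ multiplies every transition matrix on the left by an orthogonal element of $\mathcal G$. This preserves $\lambda$, $\lambda_h$ and the ability to steer into each set $\mathcal Gy$. After the replacement, the nonscalar modes form a reduced system. Let $\mu$ and $|\cdot|_*$ belong to that system, and let $c_*$ be the smallest $c_i$ among scalar modes, with $c_*=\infty$ if there are none.

Along every mode, $|x|_*$ grows at rate at least $\min(\mu,c_*)$. By approximation, this remains true for measurable signals, so $\lambda\ge\min(\mu,c_*)$. On the other hand, (9) and the constant signals give
$$\lambda_h\le\min\Big(\mu+C\frac h{\log(1/h)},\ c_*\Big).$$
The theorem follows. ∎

## V. Lower Bounds on the Sampling Loss

### A. Systems with a Dominant Mode

**Definition 5 (Dominant Mode).** Mode 1 is *dominant* if, in some coordinates, there are a unit vector $v$, a number $\mu$, and $\gamma,\kappa>0$ such that $A_1v=\mu v$ and, for all $x$,
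$$x^TA_1x\ge\mu\|x\|^2+\gamma\|x_\perp\|^2,\qquad x^TA_ix\ge(\mu+\kappa)\|x\|^2\quad(i\ge2).$$
Here $x_\perp$ is the component of $x$ orthogonal to $v$.

The symmetric part of $A_1-\mu I$ is positive semidefinite and annihilates $v$, so $v^\perp$ is invariant under $A_1$. Also $H:=\operatorname{tr}A_1-n\mu>0$. Under projective controllability, $\lambda=\mu$, since one can steer to $\mathbb Rv$ and then stay in mode 1.

**Theorem 2.** *If system (1) is projectively controllable and mode 1 is dominant, then*
$$\lambda_h-\lambda\ge(\kappa H-o(1))\frac h{\log(1/h)}.$$
*Consequently $\lambda_h-\lambda=\Theta(h/\log(1/h))$.*

*Proof.* We follow the counting argument of [13, Theorem 3]. Shift so that $\mu=0$. A word $V$ with $k$ letters, of which $j$ differ from $a_1$, satisfies
$$\|Vz\|\ge e^{\kappa hj}\|z\|,\qquad\det V\ge e^{Hh(k-j)}.$$

Fix $0<\beta<H$, and put $p=\beta h/\log(1/h)$ and $\epsilon=\kappa p$. Let $Z_k$ be the set of nonzero $z$ in the unit ball such that $\|Vz\|\le e^{\epsilon kh}\|z\|$ for some word $V$ with $k$ letters. Such a word has $j\le pk$. The number of these words is at most
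$$\sum_{j\le pk}\binom kjM^j\le(eM/p)^{pk}=e^{(\beta+o(1))kh},$$
where $o(1)$ refers to $h\to0$, uniformly in $k$.

Each word accounts for at most a fraction $e^{n\epsilon kh}/\det V$ of the unit ball. Hence $Z_k$ has relative volume at most $e^{(\beta-H+o(1))kh}$. For small fixed $h$, this tends to zero as $k\to\infty$.

If $\lambda_h<\epsilon$, every nonzero point of the ball lies in $Z_k$ for all large $k$. This contradicts Fatou's lemma. Thus $\lambda_h\ge\epsilon$, and $\beta<H$ was arbitrary. ∎

In Example 1, $\kappa=1$ and $H=2$. So (2) is an asymptotic equality.

The logarithmic gain comes from precise timing. It disappears if the sampling intervals can be shortened unpredictably.

**Theorem 3.** *Assume the hypotheses of Theorem 2, and that $A_iv\notin\mathbb Rv$ for all $i\ge2$. Then $\lambda_h^{\rm SH}-\lambda\ge ch$ for some $c>0$ and all small $h$.*

*Proof.* Shift so that $\mu=0$. Put $\delta=\|x_\perp\|/\|x\|$ and $g=\frac d{dt}\log\|x\|$. In mode 1,
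$$g\ge\gamma\delta^2,\qquad\dot\delta\ge\gamma\delta(1-\delta^2)\ge0.$$
In the other modes, $g\ge\kappa$ and $|\dot\delta|\le\Lambda$. With $C_3=\max(1,(\Lambda+1)/\kappa)$, it follows that almost everywhere
$$\dot\delta+C_3g\ge\begin{cases}\gamma\delta&\text{in mode 1},\\ 1&\text{in the other modes}.\end{cases} \tag{10}$$

Define $b$ by $5b=\min_{i\ge2}\|(A_iv)_\perp\|$, so $0<b\le\Lambda$. If $\delta\le2bh$, a step of length $h$ in a mode $i\ge2$ ends with $\delta\ge3bh-O(h^2)\ge bh$.

Given a law $\nu$, start with $\delta\ge bh$ and construct the schedule recursively. Take the next interval to have length $h$ if $\nu$ selects mode 1 or if $\delta\le2bh$. Otherwise take length $bh/\Lambda$.

Then $\delta\ge bh$ at every sampling time, and hence whenever mode 1 is active. Integrating (10) and using $0\le\delta\le1$ gives a growth rate of at least $\gamma bh/C_3$ for small $h$. ∎

**Remark 1.** For $n\ge2$ and $M\ge3$, the hypotheses of Theorem 3 hold on a nonempty open set. Take $A_1=\operatorname{diag}(-1,1,\dots,1)$, and let the other modes be skew-symmetric generators of $\mathfrak{so}(n)$, none of which annihilates the first coordinate vector. Since $SO(n)$ is compact, these modes reach every rotation [17], so the system is projectively controllable. Controllability on a compact manifold persists under $C^1$-small perturbations [18]. Dominance also persists, because $\mu$ is a simple eigenvalue and a coordinate change near the identity restores the block form of $A_1$. The remaining condition is open as well.

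### B. A System Without Projective Controllability

Define
$$E_\pm=\begin{pmatrix}-1&0&1\\ \pm1&-1&0\\0&\pm2&1\end{pmatrix},\quad E_0=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&-1\end{pmatrix},\quad F=\begin{pmatrix}0&2\\0&-1\end{pmatrix},\quad F_0=\begin{pmatrix}-1&0\\2&0\end{pmatrix}.$$
On $\mathbb R^3\otimes\mathbb R^2$, consider the three modes
$$A_\pm=E_\pm\otimes I+I\otimes F,\qquad A_0=E_0\otimes I+I\otimes F_0. \tag{11}$$
A good signal alternates between $A_0$ and the average of $A_\pm$. The second tensor factor charges a fixed cost for each alternation. In the first factor, the error left by chattering on a grid limits the useful length of a phase.

**Theorem 4.** *System (11) has $\lambda=0$ and $\lambda_h=\Theta(1/\log(1/h))$ as $h\to0$.*

*Proof. Upper bound.* Put $\bar E=(E_++E_-)/2$ and $\bar A=(A_++A_-)/2$. The matrices
$$e^{T\bar E}e^{TE_0}=\begin{pmatrix}1&0&e^{-T}\sinh T\\0&e^{-2T}&0\\0&0&1\end{pmatrix},\qquad e^{TF},\qquad e^{TF_0}$$
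are bounded for $T\ge0$. Hence $\|e^{T\bar A}e^{TA_0}\|\le C_4$ for a constant $C_4$.

For $T=2mh$, the word $(e^{hA_+}e^{hA_-})^me^{TA_0}$ differs from this product by $O(he^{CT})$. The difference is at most $1$ when $T$ is a sufficiently small multiple of $\log(1/h)$. Repeating the word gives $\lambda_h\le\log(C_4+1)/(2T)$. This proves the upper bound, and also $\lambda\le0$.

*Lower bound.* Consider solutions $x=u\otimes w$ with $u=(u_0,u_1,u_2)$, $u(0)=(1,0,1)$ and $w(0)=(1,1)$. The vector $w$ stays positive. Put
$$q=u_0u_2-u_1^2,\qquad S=w_1+w_2,\qquad\theta=w_2/S.$$
Direct differentiation gives the following values.

| Mode | $\dot q$ | $\dot u_0$ | $\dot S/S$ | $\dot\theta$ |
|---|---|---|---|---|
| $\pm$ | $u_2^2+2u_1^2$ | $-u_0+u_2$ | $\theta$ | $-\theta-\theta^2$ |
| $0$ | $2u_1^2$ | $u_0$ | $1-\theta$ | $(1-\theta)+(1-\theta)^2$ |

Thus $q\ge1$, both $u_0$ and $u_2$ stay positive, and $|\dot\theta|\le2\dot S/S$. Both $q$ and $S$ are nondecreasing. The function $V=\log(qS)$ satisfies $V\le2\log\|x\|+\log2$, so $\lambda\ge0$. We also have $\|x\|\ge u_0$.

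Fix a signal on the grid. Divide time into windows of length $T$, the smallest multiple of $h$ that is at least $2\log(1/h)$. Call a window *cheap* if $V$ increases on it by less than $1/10$. We claim that, for small $h$, $\log u_0$ increases by at least $T-1$ on every cheap window.

On such a window, $\theta$ varies by less than $1/5$. So either $\theta\ge1/4$ throughout, or $\theta\le3/4$ throughout. In the first case, the modes $\pm$ are active for time less than $2/5$, and the claim follows from the table.

In the second case, mode $0$ is active for time less than $2/5$. We show that this is impossible. Rescale $u$ so that $1\le q\le2$ on the window. In the modes $\pm$ we have $\dot q/q\ge u_2/u_0$, and hence
$$\int_{\{\sigma=\pm\}}\frac{u_2}{u_0}\,dt<\frac1{10}, \tag{12}$$
where the integral is restricted to the window. For any two times $s<t$ in the window, the table then gives
$$u_0(t)\le e^{2-(t-s)}u_0(s). \tag{13}$$

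On a step $[s,s+h]$ in one of the modes $\pm$, the function $e^{t-s}u_0(t)$ is increasing. So $e^{t-s}u_1(t)$ is monotone, with derivative of absolute value at least $u_0(s)$. Its square has integral at least $h^3u_0(s)^2/12$. For small $h$, the step therefore increases $q$ by at least $h^3u_0(s)^2/10$.

The first unit of time in the window contains at least $1/(2h)$ such steps, and $q$ increases by at most $1$. One of these steps thus has $u_0(s)\le5/h$. By (13), throughout the last unit of time,
$$u_0\le5e^{4-T}/h\le5e^4h\le1.$$
There $u_2/u_0\ge q/u_0^2\ge1$, which contradicts (12). The claim is proved.

On any window, $\log u_0$ decreases by at most $T$. If at least two thirds of the first $k$ windows are cheap, then
$$\log u_0(kT)\ge\tfrac23k(T-1)-\tfrac13kT\ge kT/4.$$
Otherwise $V(kT)\ge k/30$. In both cases $\log\|x(kT)\|\ge k/60-1$. Hence $\lambda_h\ge1/(60T)$. ∎

**Remark 2.** Let $h_0(\epsilon)$ be the supremum of the numbers $\bar h$ such that $\lambda_h<\lambda+\epsilon$ for all $h<\bar h$. This is the threshold for discrete switching stabilizability of the modes $A_i-(\lambda+\epsilon)I$. As $\epsilon\to0$, Theorem 1 gives $h_0(\epsilon)\ge c\,\epsilon\log(1/\epsilon)$ for projectively controllable systems. Theorem 2 gives a matching upper bound when a mode is dominant. Under the hypotheses of Theorem 3, the corresponding S-H threshold is $O(\epsilon)$. For system (11), $h_0(\epsilon)=e^{-\Theta(1/\epsilon)}$.

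## VI. Conclusion

For projectively controllable switched linear systems, uniform sampling costs $O(h/\log(1/h))$ in decay rate, and this order is attained on an open set of systems. On that set, irregular sampling costs at least order $h$. Without controllability, convergence can be logarithmically slow. The constant in Theorem 1 depends on the system and has not been optimized. It remains open whether the constant $\kappa H$, which is exact in Example 1, has an exact counterpart in higher dimensions, and whether systems without controllability can converge more slowly than (11).
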